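# Angle-based Classifiers under Infinite Imbalance: The Majority Class Becomes a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of angle-based multicategory classifiers to class imbalance has been assessed by asking whether the intercept diverges. We ask what happens to the classification rule. Consider $K\ge3$ classes, one of which has $N\to\infty$ observations from a distribution that charges every half-space, while the others are fixed and overlap. The angle-based support vector machine (MSVM) then turns into an SVM trained on the minority classes alone, and predicts the majority wherever all scores of that SVM are below $1$. Unconstrained distance-weighted discrimination (MDWD) converges to the same SVM with threshold $K$, although its intercept diverges. Their hybrid, MDWSVM, has majority intercept exactly $1$, yet it has a phase transition in its mixing weight. Above an explicit critical weight, its error on the *majority* class tends to one whenever the norm budget tends to infinity. For large Gaussian minority samples we find the critical weight in closed form.

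**Keywords:** Angle-based classification, Distance-weighted discrimination, Infinite imbalance, Reject option, Support vector machine

## 1. Introduction

In many classification problems one class supplies nearly all of the data. Owen (2007) proposed studying such problems by fixing the rare observations and letting the size of the common class diverge. For binary logistic regression he showed that the intercept diverges while the slope converges. Glasserman and Li (2021) extended this to a broad family of binary losses. In these limits the fitted rule eventually assigns any given point to the majority.

Qiao and Zhang (2015a,b) used the same limit to compare the support vector machine (SVM) with the distance-weighted discrimination (DWD) of Marron et al. (2007). They found that the DWD intercept diverges and the SVM intercept does not. They also proposed a hybrid in which the two losses share a slope but have separate intercepts.

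Sun, Craig and Zhang (2017) carried this hybrid into the angle-based multicategory framework of Zhang and Liu (2014). Their method, MDWSVM, puts weight $\alpha$ on the DWD loss and $1-\alpha$ on the hinge loss. They bound the majority intercept of both MSVM and MDWSVM by $\sqrt{2C}K\max|x_{ij}|+1$, where $C$ is the norm budget, and they recommend $\alpha=1/2$. Their analysis takes one observation per minority class.

With three or more classes, the intercept does not settle the matter, because the minority scores can spread apart while their sum stays fixed. We therefore determine the rule itself. In the simplest setting, with overlapping minority classes and no norm constraint, the answer has three parts.

1. MSVM becomes the SVM of the minority classes, with the majority class as a reject option at threshold $1$.
2. MDWD converges to the same SVM with threshold $K$. So does the classifier of any positive convex loss that vanishes at $+\infty$ and has a linear left tail.
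3. MDWSVM loses the majority class once $\alpha$ exceeds a critical value $\alpha_c$. Its training error then tends to one.

Thus a divergent intercept need not make the rule degenerate, and a bounded one does not prevent it. We also treat finite norm budgets and separable minority classes.

To our knowledge these limits have not been identified before, though several ingredients have precedents. Rifkin et al. (1999) characterized when a binary SVM has zero slope, and Theorem 1 is a relative of their result in which only one of the $K$ slopes vanishes. Reject options are usually built into the loss (Bartlett and Wegkamp, 2008; Zhang et al., 2018), whereas here imbalance creates one. Our notion of separability is that of Soberón (2024). In the minority collapse of Fang et al. (2021), a model of deep networks stops distinguishing the small classes. Here it is the large class whose covariates stop mattering.

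Section 2 sets out the classifiers and the limit. Section 3 states the results, Section 4 solves a small example exactly, and Section 5 discusses what remains open. Proofs are in the appendix.

## 2. Methodology

We first write the classifiers in terms of class scores. We then describe the sampling scheme and the objects that appear in the limit.

### 2.1 Angle-based Classifiers

Let $K\ge3$ and $k=K-1$. Let $W_1,\dots,W_K\in\mathbb R^k$ be the unit vertices of a centered regular simplex. A function $f(x)=B^Tx+\beta_0$ on $\mathbb R^d$ gives the scores
$$u_j(x)=\langle f(x),W_j\rangle=w_j^Tx+b_j,$$
and the largest score determines the label.

We have $\sum_jW_j=0$ and $\sum_jW_jW_j^T=(K/k)I$. Choosing $f$ is therefore the same as choosing $K$ affine scores that sum to zero, and the constraint $\|B\|_F^2\le C$ becomes
$$\|w\|:=\Big(\sum_j|w_j|^2\Big)^{1/2}\le\rho,\qquad \rho^2=KC/k.$$

The angle-based classifier with loss $\ell$ minimizes the sum of $\ell(u_y(x))$ over the training pairs, subject to this constraint. MSVM uses $\ell_S(u)=(1-u)_+$. MDWD uses $\ell_D(u)=2-u$ for $u\le1$ and $\ell_D(u)=1/u$ for $u>1$. MDWSVM adds auxiliary intercepts $a_j$ with zero sum and solves
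$$\min_{\|w\|\le\rho,\;b,\;a}\ \sum_{(x,y)}\big\{\alpha\,\ell_D(w_y^Tx+a_y)+(1-\alpha)\,\ell_S(w_y^Tx+b_y)\big\}.\tag{1}$$
It predicts with $(w,b)$. This is problem (6) of Sun et al. (2017), and $\alpha=0$ gives MSVM.

### 2.2 Infinite Imbalance Framework

For $j\le k$, class $j$ consists of fixed points $x_{j1},\dots,x_{jn_j}$. Put $n=\sum_jn_j$, $m=\min_jn_j\ge1$ and $M_0=\max|x_{ji}|$.

Class $K$ consists of independent draws $X_1,\dots,X_N$ from a distribution $F$. Throughout, **$F$ has a density and a finite mean, and gives positive probability to every half-space.** Every nondegenerate Gaussian qualifies. Let $M$ bound both $M_0$ and $|\bar X_N|$. Almost surely, one finite $M$ serves for all $N$.

Call the majority sample *$R$-spread* if each half-space $\{x:e^Tx\le-R\}$ with $|e|=1$ contains more than $m$ of its points. Almost surely, for every $R$ this holds for all large $N$ (Lemma A.2).

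### 2.3 The Minority SVM with a Reject Option

Let $\mathcal G$ be the space of tuples $g=(g_1,\dots,g_k)$ of affine functions with zero sum, and let $\|g\|$ denote the norm of their slopes. The $k$-class MSVM of the minority sample minimizes
$$J(g)=\sum_{j\le k}\sum_i\big(1-g_j(x_{ji})\big)_+\quad\text{subject to }\|g\|\le r.$$
Write $h(r)$ for the minimum and $\mathcal M(r)$ for the set of minimizers.

The *reject rule* $\phi_{g,\tau}$ predicts class $K$ where $\max_jg_j<\tau$, and predicts $\arg\max_jg_j$ where $\max_jg_j>\tau$. When $K=3$, $g_1=-g_2$ is an ordinary binary SVM and the majority receives the slab $|g_1|<\tau$.

Let $\Theta=\{(\theta_1,\dots,\theta_k)\in(\mathbb R^d)^k:\sum_j\theta_j=0\}$. For $\theta\in\Theta$ and $t=0,\dots,m$, define
$$\Lambda_t(\theta)=\sum_{j\le k}\big(\text{sum of the $t$ smallest of }\theta_j^Tx_{j1},\dots,\theta_j^Tx_{jn_j}\big).$$
These functions are concave and positively homogeneous, with $\Lambda_0=0$ and $\Lambda_t\ge t\Lambda_1$. Put
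$$\gamma=\max_{\|\theta\|=1}\Lambda_1(\theta),\qquad G(\theta)=\Lambda_m(\theta),\qquad V(\theta)=-\min_{0\le t\le m}\Lambda_t(\theta).$$
Here $G$ measures how far $\theta$ moves the classes apart, and $V$ measures how much they still overlap along $\theta$. We use three terms.

- The minority classes are *separable* if $\gamma>0$. Equivalently, their convex hulls have no common point.
- They *overlap* if $\gamma<0$. This holds whenever the hulls share an interior point.
- They are *informative* if $G$ takes a positive value. For equal class sizes, this says that the class means are not all equal.

We allow $\rho=\infty$ only under overlap. Solutions then exist for all large $N$, as shown in the appendix.

## 3. Theoretical Properties

All limits below hold almost surely and for every choice of solutions. The first result is a finite-sample statement.

**Theorem 1** *Let $0\le\alpha<1$, and suppose that $\gamma\le0$ or $\rho\gamma<K$. If the majority sample is $R$-spread for some $R>nM/(1-\alpha)$, then every solution of (1) has $w_K=0$ and $b_K=1$.*

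Under these conditions, the intercept bounds in Proposition 2 and Theorem 3 of Sun et al. (2017) sharpen to the identity $\langle\beta_0,W_K\rangle=1$. The whole MSVM fit follows.

**Corollary 2** *Under the conditions of Theorem 1 with $\alpha=0$, the MSVM solutions are exactly*
$$u_K\equiv1,\qquad u_j=(Kg_j-1)/k\quad(j\le k),\qquad g\in\mathcal M(k\rho/K).$$
*The fitted rule is $\phi_{g,1}$.*

For MDWD the scores diverge, so we normalize them:
$$g^N_j=(ku_j+u_K)/b_K,\qquad j\le k.$$
We say that a classifier *has limit $(\mathcal M,K)$* if $b_K\to\infty$, $w_K/b_K\to0$, and $g^N$ is bounded with all its limit points in $\mathcal M$. The same normalization sends $u_K$ to $K$ and preserves the order of the scores. Hence, along any subsequence with $g^N\to g$, the fitted rule converges to $\phi_{g,K}$ wherever that rule has no tie.

**Theorem 3** *Let $\rho_N/\sqrt N\to\xi\in[0,\infty]$, with $\gamma\ne0$ if $\xi=\infty$. Then MDWD has limit $(\mathcal M(r),K)$, where*

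*(a) $r=0$ if $\xi=0$;*

*(b) $r$ is the unique minimizer over $(0,\infty)$ of $r/(k\xi)+\xi h(r)/r$ if $0<\xi<\infty$;*

*(c) $r=\infty$ if $\xi=\infty$ and $\gamma<0$;*

*(d) $r=k/\gamma$, which gives the hard-margin solution, if $\xi=\infty$ and $\gamma>0$.*

*In case (a), every point is eventually assigned to class $K$. In the other cases, if the minority classes are informative, every limit rule gives them at least a half-space.*

So the total loss of the minority classes comes from the norm budget, and occurs when $C_N=o(N)$. With a larger budget MDWD still favors the majority, but only by a factor $K$ in the threshold. Part (d) shows that imbalance can turn the DWD direction into a hard-margin SVM direction, with whatever data piling that direction has.

The threshold $K$ is common to a wide class of losses.

**Theorem 4** *Suppose that the minority classes overlap and $\rho=\infty$. Let $\ell$ be positive and convex with $\ell(+\infty)=0$. Suppose that for some $p\in[1,\infty]$,*
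$$\lim_{s\to\infty}\ell(-\lambda s)/\ell(-s)=\lambda^p\quad\text{for all }\lambda>1.$$
*Then the angle-based classifier with loss $\ell$ has limit $(\mathcal M_p,K)$. Here $\mathcal M_\infty=\{0\}$, and for finite $p$ the set $\mathcal M_p$ consists of the minimizers over $\mathcal G$ of*
$$J_p(g)=\sum_{j,i}\big(1-g_j(x_{ji})\big)_+^p.$$
*If the minority classes are informative, every point is eventually assigned to class $K$ if and only if $p=\infty$.*

The logistic loss has $p=1$ and the exponential loss has $p=\infty$. A positive convex smoothing of the hinge loss that keeps its linear left tail and vanishes at $+\infty$ has threshold $K$, however close it is to the hinge.

We now turn to the hybrid. Let $E$ be the set where $u_K$ is a largest score. If $u_K\equiv1$, the minority scores sum to $-1$, so on $E$ each of them lies in $[-k,1]$. Therefore
$$u_K\equiv1\quad\Longrightarrow\quad E\text{ lies in a slab of width }K\sqrt k/\|w\|.\tag{2}$$
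The question is whether the slopes grow. Under overlap $V(\theta)\ge|\gamma|\,\|\theta\|$, so we may define
$$\alpha_c=\frac1{1+\kappa},\qquad \kappa=\max\{G(\theta):\theta\in\Theta,\ V(\theta)\le1\}.$$
The number $\kappa$ is the value of a linear program that involves only the minority sample.

**Theorem 5** *Suppose that the minority classes overlap, $0<\alpha<1$ and $\alpha\ne\alpha_c$. There are positive constants $\rho_0,A_1,A_2$, depending only on $\alpha$ and the minority sample, such that MDWSVM behaves as follows for all large $N$ and all $\rho\in[\rho_0,\infty]$.*

*(a) If $\alpha<\alpha_c$, the set of optimal $(w,b)$ is bounded and depends on neither $N$ nor $\rho$.*

*(b) If $\alpha>\alpha_c$, every solution satisfies*
$$A_1\min(\rho,\sqrt N)\le\|w\|\le A_2\min(\rho,\sqrt N).$$
*Consequently, if $\rho_N\to\infty$ at any rate, then $F(E)\to0$ and the training error rate tends to one.*

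When $K=3$, the set $E$ in (a) is a slab whose width is bounded away from zero, or the whole space.

The mechanism in (b) is as follows. The auxiliary majority intercept diverges and pushes the smallest class onto the linear part of $\ell_D$. There, slopes $\theta$ gain about $\alpha G(\theta)$ in DWD loss and cost about $(1-\alpha)V(\theta)$ in hinge loss. They grow if
$$\Psi=(1-\alpha)V-\alpha G$$
takes a negative value, while the score used to predict the majority stays at $1$.

The function $\Psi$ takes a negative value when the classes overlap and $\alpha>\alpha_c$. It also does so for every $\alpha\in(0,1)$ when they are separable. In both cases it determines the limiting direction.

**Proposition 6** *Let $0<\alpha<1$ and suppose that $\Psi$ takes a negative value. Then $\Psi$ has a unique minimizer $\theta_\alpha$ on the unit ball of $\Theta$. If $\rho_N\to\infty$ and $\rho_N=o(\sqrt N)$, the MDWSVM slopes satisfy $w/\rho_N\to(\theta_\alpha,0)$. If moreover $\Lambda_1(\theta_\alpha)<0$, then $F(E)\to0$.*

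The majority is thus lost for separable samples too, when $\Lambda_1(\theta_\alpha)<0$. With one observation per minority class we have $G=\Lambda_1$, which forces $\Lambda_1(\theta_\alpha)>0$. This is why that special case does not reveal the phenomenon.

Finally we evaluate $\alpha_c$ for Gaussian classes.

**Proposition 7** *Let the minority classes be independent samples of size $m$ from $N(\mu_j,\Sigma)$, with $\Sigma$ positive definite. Let $\Delta$ be the radius of the smallest Mahalanobis ball containing $\mu_1,\dots,\mu_k$. Almost surely, as $m\to\infty$ the classes eventually overlap and*
$$\alpha_c\to\frac{\mathbb E(Z-\Delta)_+}{\Delta+\mathbb E(Z-\Delta)_+},\qquad Z\sim N(0,1).$$

The limit decreases in $\Delta$ and equals $1/2$ at $\Delta\approx0.276$. So $\alpha=1/2$ is above the critical weight as soon as two minority means are $0.56$ Mahalanobis units apart. The means and variance in Figure 1 of Sun et al. (2017) give $\Delta=\sqrt3$, for which the limit is about $0.01$.

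## 4. A Worked Example

The effect can appear at moderate $N$. Take $K=3$, $d=1$ and $\rho=\infty$. Let class 1 be $\{-1,3\}$, let class 2 be $\{-3,1\}$, and let class 3 consist of $N\ge10$ distinct points placed symmetrically about $0$. For $\theta=(\omega,-\omega)$ we have $G=4\omega$, and $V=2\omega$ when $\omega>0$. Hence $\alpha_c=1/3$.

By symmetry and convexity, each method has a solution with $u_3\equiv b$ and $u_{1,2}(x)=\pm\omega x-b/2$. The auxiliary scores have the same form with $a$ in place of $b$. The hinge and DWD losses are
$$N(1-b)_++2(1+b/2+\omega)_++2(1+b/2-3\omega)_+,$$
$$N\ell_D(a)+2\ell_D(-\omega-a/2)+2\ell_D(3\omega-a/2).$$
The first is minimized at $b=1$ for every $\omega$, and MSVM takes $\omega=1/2$. For $1/3<\alpha\le1$, the derivatives of the weighted sum in $\omega$ and $a$ vanish at
$$3\omega-a/2=\sqrt{3\alpha},\qquad a^2=\frac{3\alpha N}{1+3\alpha}.$$
MDWD is the case $\alpha=1$, with $a$ used for prediction. Each method assigns an interval $|x|<T$ to the majority, and Table 1 gives $T$.

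| Method | $T$ | $N=10^2$ | $N=10^3$ | $N=10^4$ |
|---|---|---|---|---|
| MSVM | $3$ | 3 (0.003) | 3 (0.003) | 3 (0.003) |
| MDWD | $9/(1+4/\sqrt N)$ | 6.43 (0.000) | 7.99 (0.000) | 8.65 (0.000) |
| MDWSVM, $\alpha=1/2$ | $9/(\sqrt{3N/5}+\sqrt6)$ | 0.88 (0.377) | 0.33 (0.738) | 0.11 (0.910) |

Table 1: Half-width of the majority region, with the error rate on standard normal majority observations in parentheses.

The MDWD interval tends to $K=3$ times the MSVM interval, while the hybrid's interval shrinks to a point. Every solution in the table has $\|B\|_F^2<2^9$, which is inside the tuning range of Sun et al. (2017).

## 5. Discussion

Under infinite imbalance, the majority score of an angle-based classifier becomes constant and acts as a rejection level for the minority scores. What matters is the size of that level relative to those scores. MSVM keeps the two on one scale, and so does MDWD when its norm budget allows. MDWSVM takes the level from one loss and, above $\alpha_c$, takes the scale of the minority scores from the other.

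These results do not conflict with the intercept bounds of Sun et al. (2017), or with their experiments, which use moderate imbalance and a tuned $C$. They do show that the choice of $\alpha$ can be decisive, and $\alpha_c$ can be computed before fitting.

The dimension is fixed throughout. For a light-tailed $F$, the sufficient condition in Theorem 1 may require an extremely large $N$, and we have not determined the true onset in general. We have also left open the critical case $\alpha=\alpha_c$, the hybrid's intercept when its limiting direction separates the minority classes, and majority distributions whose support is too small to be $R$-spread.

## Appendix A.

We work on the probability-one event on which $\bar X_N$ is bounded and the empirical distribution of the majority converges to $F$ uniformly over half-spaces (Vapnik and Chervonenkis, 1971). Both $\ell_S$ and $\ell_D$ are convex and 1-Lipschitz, and
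$$0\le\ell_D(u)-(-u)_+\le2.\tag{3}$$
Given slopes $w$, define the *reduced slopes* $\theta_j=w_j+w_K/k$ for $j\le k$. Then $\theta\in\Theta$ and
$$\|w\|^2=\|\theta\|^2+(K/k)|w_K|^2.\tag{4}$$
Put
$$H(\theta,s)=\max_{0\le t\le m}\{ts-\Lambda_t(\theta)\},$$
so that $V=H(\cdot,0)$. The first lemma is a multiclass form of the familiar duality between hinge sums and sums of order statistics (see Rockafellar and Uryasev, 2000).

**Lemma A.1** *For $\theta\in\Theta$ and $s\in\mathbb R$,*
$$\min_{c_1+\dots+c_k=s}\ \sum_{j,i}(c_j-\theta_j^Tx_{ji})_+=H(\theta,s).$$
*If $s\ge kM_0\|\theta\|$, then $H(\theta,s)=ms-G(\theta)$.*

**Proof.** Let $q_{j1}\le\dots\le q_{jn_j}$ be the ordered values of $\theta_j^Tx_{ji}$, with $q_{j0}=-\infty$ and $q_{j,n_j+1}=\infty$. Keeping the first $t$ terms of each class and dropping the positive parts shows that the sum is at least $ts-\Lambda_t(\theta)$.

Choose $t\le m$ with $\sum_jq_{jt}\le s\le\sum_jq_{j,t+1}$, and then real numbers $c_j\in[q_{jt},q_{j,t+1}]$ with sum $s$. This gives equality. If $s\ge kM_0\|\theta\|$, we may take $t=m$. ■

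We record four consequences.

- We have $h(r)=\min_{\|\theta\|\le r}H(\theta,k)$. So $h$ is convex, continuous and nonincreasing, and $h(0)=km$.
- Taking $t=1$ gives $H(\theta,s)\ge s-\gamma\|\theta\|$ and $J(g)\ge k-\gamma\|g\|$.
- $H(\theta,s)=0$ exactly when $\Lambda_1(\theta)\ge s$. For $\gamma>0$, therefore, $h(r)=0$ exactly when $r\ge k/\gamma$.
- If $G(\theta)>0$, then $H(\epsilon\theta,k)=km-\epsilon G(\theta)<h(0)$ for small $\epsilon>0$. So for informative classes and $r>0$, no member of $\mathcal M(r)$ is constant.

**Lemma A.2** *(a) For each $R>0$ there is $\delta>0$ such that, for all large $N$, every half-space $\{e^Tx\le-R\}$ with $|e|=1$ contains at least $\delta N$ majority points.*

*(b) Let $\ell$ be positive and nonincreasing. If a sequence of majority scores satisfies $N^{-1}\sum_i\ell(u_K(X_i))\to0$, then $b_K\to\infty$ and $w_K/b_K\to0$.*

**Proof.** The function $e\mapsto F(e^Tx<-R)$ is positive and lower semicontinuous on the unit sphere, so it has a positive minimum. Uniform convergence gives (a).

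By (a), the average in (b) is eventually at least $\delta\,\ell(b_K-R|w_K|)$. Hence $b_K-R|w_K|\to\infty$ for every $R$, which proves (b). ■

**Existence of solutions.** On a sublevel set of the objective, all margins $u_y(x)$ are at least $-A$ for some $A$. If the slopes are bounded, each intercept is then bounded below. As the intercepts sum to zero, they are bounded. The same applies to auxiliary intercepts, and this settles the case $\rho<\infty$.

If $\gamma<0$ and the sample is $R$-spread with $R>M$, then
$$-A\le b_K-R|w_K|,\qquad -kA\le\sum_{j\le k}\min_iu_j(x_{ji})\le\gamma\|\theta\|+M|w_K|-b_K.$$
Adding these inequalities bounds the slopes, which settles the case $\rho=\infty$. The intercept argument also shows that a subset of $\mathcal G$ is bounded whenever $\|g\|$ and $J(g)$ are bounded on it.

For $\theta\in\Theta$, define
$$D_N(\theta)=\min_{a_1+\dots+a_K=0}\Big\{N\ell_D(a_K)+\sum_{j,i}\ell_D(\theta_j^Tx_{ji}+a_j)\Big\},$$
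$$Q_N(\theta)=\alpha D_N(\theta)+(1-\alpha)H(\theta,K).$$
By Lemma A.1 with $c_j=1-b_j$, the number $Q_N(\theta)$ is the least value of (1) among points with slopes $(\theta,0)$ and $b_K=1$. So the optimal value $L_N$ of (1) satisfies
$$L_N\le Q_N(\theta)\quad\text{whenever }\|\theta\|\le\rho.\tag{5}$$

**Lemma A.3** *Let the majority sample be $R$-spread. Consider a solution of (1) with reduced slopes $\theta$, and put $z=1-b_K+R|w_K|$. For every $t=0,\dots,m$,*
$$L_N\ge\alpha D_N(\theta)+(1-\alpha)\big\{tK-\Lambda_t(\theta)+tR|w_K|+(m+1)z_+-tz\big\}-nM|w_K|.$$

**Proof.** In the DWD sum, replace the slopes by $(\theta,0)$. Replace $a_K$ by $a_K+w_K^T\bar X_N$, and each other $a_j$ by $a_j-w_K^T\bar X_N/k$. By Jensen's inequality the majority loss does not increase. Each minority margin changes by $w_K^T(x_{ji}-\bar X_N)/k$, whose absolute value is at most $M|w_K|$ because $k\ge2$. So the original DWD sum is at least $D_N(\theta)-nM|w_K|$.

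At least $m+1$ majority points have $w_K^TX_i\le-R|w_K|$, so the majority hinge loss is at least $(m+1)z_+$.

Replacing $w_j$ by $\theta_j$ changes each minority margin by at most $M|w_K|$. By Lemma A.1, the minority hinge loss is therefore at least $H(\theta,k+b_K)-nM|w_K|$. Finally,
$$H(\theta,k+b_K)\ge t(k+b_K)-\Lambda_t(\theta)=tK-\Lambda_t(\theta)+tR|w_K|-tz.$$
Combining these bounds with weights $\alpha$ and $1-\alpha$ proves the lemma. ■

**Proof of Theorem 1.** The hypothesis on $\gamma$ gives $H(\theta,K)\ge K-\gamma\|\theta\|>0$, and this positivity is the only use we make of that hypothesis. It implies that the maximum defining $H(\theta,K)$ is attained at some $t\in\{1,\dots,m\}$. For this $t$ we have $(m+1)z_+-tz\ge|z|$. Lemma A.3 and (5) yield
$$0\ge L_N-Q_N(\theta)\ge(1-\alpha)|z|+\{(1-\alpha)R-nM\}|w_K|.$$
Hence $w_K=0$ and $z=0$, so $b_K=1$. ■

**Proof of Corollary 2.** Scores with $u_K\equiv1$ correspond bijectively to $g\in\mathcal G$ through $u_j=(Kg_j-1)/k$. Since $1-u_j=(K/k)(1-g_j)$, the loss is $(K/k)J(g)$, and $u_j>u_K$ exactly when $g_j>1$. Also $\|w\|=(K/k)\|g\|$. Now apply Theorem 1. ■

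**Proof of Theorem 3.** Write $b=b_K$ and $\rho=\rho_N$, and let $L_N$ now denote the optimal MDWD loss. For $b'\ge1$ and $\|g\|\le k\rho/b'$, the scores
$$u_K\equiv b',\qquad u_j=(b'/k)(g_j-1)\tag{6}$$
are feasible. By (3),
$$L_N\le N/b'+(b'/k)\,h(k\rho/b')+2n.\tag{7}$$
Taking $b'=\sqrt N$ gives $L_N=O(\sqrt N)$. So $b\to\infty$ and $w_K/b\to0$ by Lemma A.2. By Jensen's inequality, the majority loss is at least
$$N\ell_D(u_K(\bar X_N))=(1+o(1))N/b.\tag{8}$$
In particular $\liminf b/\sqrt N>0$.

Now hold the fitted $u_K$ fixed, and parametrize the minority scores by $g\in\mathcal G$ through
$$u_j=(b/k)(g_j-u_K/b).\tag{9}$$
The fitted scores correspond to $g^N$. By (4), the constraint is $\|g\|\le r_N$, where
$$r_N^2=(k\rho/b)^2-kK|w_K|^2/b^2.$$
By (3), $k/b$ times the minority loss differs from $J(g)$ by at most $\epsilon_N=n(2k+M_0|w_K|)/b$. This bound is uniform in $g$ and tends to zero. Hence
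$$\|g^N\|\le r_N,\qquad J(g^N)\le h(r_N)+2\epsilon_N,\tag{10}$$
$$L_N\ge(1+o(1))N/b+(b/k)\{J(g^N)-\epsilon_N\},\qquad J(g^N)\ge h(k\rho/b).\tag{11}$$
By (10), cases (a) and (b) follow once we show that $r_N\to r$.

*Case (a).* Here $\rho/b\to0$, so $r_N\to0$.

*Case (b).* If $b/\sqrt N\to\infty$ along a subsequence, then $h(k\rho/b)\to km$, and (11) contradicts $L_N=O(\sqrt N)$. So every limit point $\beta$ of $b/\sqrt N$ lies in $(0,\infty)$. Compare (11) with (7) at $b'=\beta'\sqrt N$, for arbitrary $\beta'>0$. This shows that $\beta$ minimizes
$$1/\beta+(\beta/k)\,h(k\xi/\beta).$$
The second term is the perspective of a convex function, so the sum is strictly convex and $\beta$ is unique. Thus $r_N\to k\xi/\beta$, which is the stated $r$.

*Case (c).* We have $J(g)\ge k+|\gamma|\,\|g\|$. Then (11) gives $b=O(\sqrt N)$, so $r_N\to\infty$. By (10), $g^N$ is bounded and $J(g^N)\to h(\infty)$.

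*Case (d).* Choose $g^*$ with $J(g^*)=0$ and $\|g^*\|=k/\gamma$. For $\eta>0$, use (6) with $g=(1+\eta)g^*$ and $b'=\rho\gamma/(1+\eta)$. All minority margins are at least $b'\eta/k$. Since $\ell_D(u)\le1/u$ for $u>0$, we get $L_N\le(N+nk/\eta)/b'$. As $\eta$ is arbitrary,
$$L_N\le(1+o(1))N/(\rho\gamma).$$
By (8), $b\ge(1-o(1))\rho\gamma$, so $\limsup\|g^N\|\le k/\gamma$. Also $L_N/b=O(N/\rho^2)\to0$, so $J(g^N)\to0$ by (11). Thus $g^N$ is bounded and its limit points lie in $\mathcal M(k/\gamma)$.

For the last assertions, a constant $g$ satisfies $J(g)\ge m\sum_j(1-g_j)_+\ge km$, and equality requires all $g_j\le1$. So every member of $\mathcal M(0)$ has $\max_jg_j\le1<K$. For informative classes and $r>0$, every member of $\mathcal M(r)$ has a nonconstant component $g_j$, and $\{g_j>K\}$ is a half-space. ■

**Proof of Theorem 4.** The assumptions make $\ell$ decreasing, with $\ell(-\infty)=\infty$. For every fixed $b'$, the optimal loss is at most $N\ell(b')+n\ell(-b'/k)$, so it is $o(N)$. Lemma A.2 gives $b=b_K\to\infty$ and $w_K/b\to0$. Put $s=b/k$. By (9), $g^N$ minimizes the convex function
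$$J^N(g)=\frac1{\ell(-s)}\sum_{j,i}\ell\big(s\{g_j(x_{ji})-u_K(x_{ji})/b\}\big),$$
in which $u_K(x_{ji})/b\to1$.

Suppose $p<\infty$. Taking reciprocals extends the assumed limit to $0<\lambda<1$. By monotonicity, $\ell(-\lambda_Ns)/\ell(-s)\to\lambda_+^p$ whenever $\lambda_N\to\lambda\in\mathbb R$. So $J^N\to J_p$ pointwise, and hence uniformly on compact sets (Rockafellar, 1970, Theorem 10.8).

Since $J_p\ge J-n$, overlap makes $J_p$ coercive. On a large enough sphere in $\mathcal G$, we therefore have $J^N>J^N(0)$ eventually. By convexity $g^N$ lies inside this sphere, and its limit points minimize $J_p$.

Suppose $p=\infty$. If $g^N_j(x_{ji})\le-\eta<0$ along a subsequence, then
$$\frac{J^N(g^N)}{J^N(0)}\ge\frac{\ell(-s(1+\eta-o(1)))}{n\,\ell(-s(1+o(1)))}\to\infty,$$
which contradicts optimality. So $g^N_j(x_{ji})\ge-o(1)$ for all $j$ and $i$. As $\sum_j\min_ig^N_j(x_{ji})\le\gamma\|g^N\|$, the slopes tend to zero. The intercepts are then at least $-o(1)$ and sum to zero. Thus $g^N\to0$, and every point is eventually assigned to class $K$.

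It remains to exclude constant minimizers when $p$ is finite and the classes are informative. The case $p=1$ was treated after Lemma A.1. For $p>1$, consider a constant minimizer $g$. Stationarity in the intercepts makes the numbers $n_j(1-g_j)_+^{p-1}$ equal, and they are positive because some $g_j\le0$. Stationarity in the slopes then makes the class means $\bar x_j$ equal. This gives $G(\theta)\le m\sum_j\theta_j^T\bar x_j=0$ for all $\theta$, a contradiction. ■

**Proof of Theorem 5.** We first estimate $Q_N$ without using overlap. By (3) and Lemma A.1,
$$0\le D_N(\theta)-\min_{a\in\mathbb R}\{N\ell_D(a)+H(\theta,a)\}\le2n.$$
For $N\ge m$, the function $N\ell_D(a)+ma$ has minimum $2\sqrt{Nm}$, attained at $a=\sqrt{N/m}$. Also $H(\theta,a)\ge ma-G(\theta)$, with equality if $a\ge kM_0\|\theta\|$. Finally $V\le H(\cdot,K)\le V+Km$. With $A=2n+Km$, we obtain
$$Q_N(\theta)\ge2\alpha\sqrt{Nm}+\Psi(\theta)\quad\text{for all }\theta,\tag{12}$$
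$$Q_N(\theta)\le2\alpha\sqrt{Nm}+\Psi(\theta)+A\quad\text{if }kM_0\|\theta\|\le\sqrt{N/m}.\tag{13}$$

By Theorem 1, for large $N$ and every $\rho$, the optimal $(w,b)$ are exactly those of the following form. We have $w=(\hat\theta,0)$, where $\hat\theta$ minimizes $Q_N$ over $\|\theta\|\le\rho$. We have $b_K=1$, and the numbers $c_j=1-b_j$ attain $H(\hat\theta,K)$ in Lemma A.1.

Put $\psi=\min_{\|\theta\|=1}\Psi(\theta)$. By the definition of $\alpha_c$, $\psi>0$ if $\alpha<\alpha_c$, and $\psi<0$ if $\alpha>\alpha_c$.

*Part (a).* Comparing $\hat\theta$ with $0$ in (12) and (13) gives $\|\hat\theta\|\le\rho_0:=A/\psi$. It suffices to show that, on this ball and for large $N$,
$$D_N(\theta)=2\sqrt{Nm}+\sum_{j\le k}\min_{a\in\mathbb R}\Big\{ma+\sum_i\ell_D(\theta_j^Tx_{ji}+a)\Big\},\tag{14}$$
because $Q_N$ then depends on $N$ only through an additive constant.

Add $m\sum_{j\le K}a_j=0$ to the objective defining $D_N$, and minimize over each $a_j$ separately. The resulting value is the right side of (14), and the separate minimizers behave as follows.

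- Class $K$ has the minimizer $\sqrt{N/m}$.
- A class with $n_j>m$ has a coercive objective, whose minimizers are bounded uniformly over the ball.
- A class with $n_j=m$ has a nondecreasing objective, which is constant for $a\le1-M_0\rho_0$.

At least one class is of the last kind. So for large $N$ the separate minimizers can be chosen to sum to zero, which proves (14).

*Part (b).* Let $\sigma_N=\min\{\rho,\sqrt{N/m}/(kM_0)\}$. Compare $\hat\theta$ with $\sigma_N$ times a unit vector attaining $\psi$. By (12) and (13),
$$\psi\|\hat\theta\|\le\Psi(\hat\theta)\le\psi\sigma_N+A.$$
Hence $\|\hat\theta\|\ge\sigma_N-A/|\psi|$. This is at least $\sigma_N/2$ when $N$ is large and $\rho\ge\rho_0:=2A/|\psi|$.

For the upper bound, we have $\|\hat\theta\|\le\rho$ and
$$(1-\alpha)|\gamma|\,\|\hat\theta\|\le Q_N(\hat\theta)\le Q_N(0)\le2\sqrt{Nm}+A.$$

If $\rho_N\to\infty$, then (2) places $E$ in a slab whose width tends to zero. Its intersection with any fixed ball has volume tending to zero. Since $F$ has a density, the probability of the slab tends to zero. By uniform convergence over half-spaces, so does the fraction of majority training points in it. As $N/(N+n)\to1$, the training error rate tends to one. ■

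**Proof of Proposition 6.** The function $\Psi$ is convex and positively homogeneous, and its minimum on the unit ball is negative. Its minimizers therefore form a convex subset of the unit sphere, which must be a single point.

Fix $R>nM/(1-\alpha)$, take $N$ large, and let $\theta$ be the reduced slopes of a solution. If $H(\theta,K)>0$, the proof of Theorem 1 gives $u_K\equiv1$. If $H(\theta,K)=0$, then (5) and Lemma A.3 with $t=1$ give
$$\{R-nM/(1-\alpha)\}\,|w_K|\le\Lambda_1(\theta)\le|\gamma|\rho_N.$$
Since $R$ is arbitrary, $w_K=o(\rho_N)$.

Lemma A.3, with $t$ attaining $H(\theta,K)$, gives $L_N\ge Q_N(\theta)-nM|w_K|$. Combine this with (12), and with (5) and (13) at $\rho_N\theta_\alpha$. We obtain
$$\Psi(\theta/\rho_N)\le\Psi(\theta_\alpha)+o(1),$$
so $\theta/\rho_N\to\theta_\alpha$.

If $\Lambda_1(\theta_\alpha)<0$, then eventually $H(\theta,K)\ge K-\Lambda_1(\theta)>0$, and so $u_K\equiv1$. Since $\|w\|\to\infty$, (2) gives $F(E)\to0$ as before. ■

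**Proof of Proposition 7.** Invertible affine changes of the covariates leave overlap and $\alpha_c$ unchanged, so take $\Sigma=I$. For $\|\theta\|=1$, all the functions $x\mapsto(c-\theta_j^Tx)_+$ are 1-Lipschitz. The empirical law of each class converges almost surely in the 1-Wasserstein distance. By Lemma A.1, uniformly on the unit sphere,
$$G/m\to G_\infty:=\sum_j\theta_j^T\mu_j,\qquad V/m\to V_\infty:=\min_{\sum c_j=0}\sum_j\mathbb E\big(c_j-\theta_j^T\mu_j+|\theta_j|Z\big)_+.$$

Put $\sigma=\sum_j|\theta_j|$ and $\delta=G_\infty/\sigma$. Subadditivity of the positive part gives $V_\infty\ge\sigma\,\mathbb E(Z-\delta)_+$, with equality at $c_j=\theta_j^T\mu_j-\delta|\theta_j|$. So $V$ is eventually positive on the whole sphere. This implies $\gamma<0$, because $\Lambda_1(\theta)\ge0$ would give $V(\theta)=0$.

It follows that $\kappa$ converges to the maximum over $\theta$ of $\delta_+/\mathbb E(Z-\delta)_+$, a nondecreasing function of $\delta$. The annihilator of $\Theta$ consists of the tuples $(v,\dots,v)$ with $v\in\mathbb R^d$. Duality between the norms $\sum_j|\cdot|$ and $\max_j|\cdot|$ therefore gives
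$$\max_{\theta\in\Theta\setminus\{0\}}\frac{\sum_j\theta_j^T\mu_j}{\sum_j|\theta_j|}=\min_{v\in\mathbb R^d}\max_j|\mu_j-v|=\Delta.$$
Thus $\kappa\to\Delta/\mathbb E(Z-\Delta)_+$, which is the claim. ■
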